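# Regressor Extension with Feedback and Causal Pole Placement in Adaptive Observers for Affine Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask which error dynamics an adaptive observer for a state-affine system can be given without knowing the future of its coefficients. The coefficients are only assumed bounded, and the state and parameters are jointly uniformly completely observable. An explicit feedback in the regressor extension makes the error obey exactly, in uniformly invertible co-ordinates, any prescribed linear time-invariant equation whose poles lie to the left of the plant's lower Bohl exponent. If the state and output matrices form a constant observable pair, any Hurwitz matrix can be prescribed. We then consider plants whose joint state and parameter matrix is constant, or triangular with a suitably ordered constant diagonal, with exponents $a_1\ge\dots\ge a_N$. A causal gain can assign the exponents $\lambda_1\ge\dots\ge\lambda_N$ for every uniformly observable time-varying output matrix if and only if $\lambda_{i+1}\le a_i$ for all $i<N$. Thus any number of poles can be moved to the left, but only one to the right.**

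***Index Terms***—**Adaptive observers, affine systems, dynamic regressors, pole placement.**

## I. INTRODUCTION

Since Luenberger's work of 1964 [1], observers for linear time-invariant (LTI) systems have been designed by choosing the poles of the error. Adaptive observers lack such a method, because their coefficients vary with the measured signals. Kreisselmeier's regressor extension [2] and the Kalman-like observer [3] allow one decay rate to be chosen. Filtered transformations [4], [5] separate the state from the parameters, and dynamic regressor extension and mixing (DREM) [6] separates the parameters from each other. The observers of [7], [8] weaken the excitation requirement, but do not prescribe the error dynamics. Tavan [9] fed the extension back into the regressor dynamics to shape the transient without a transition matrix or a reset, and explained the effect by analogy with the poles of an LTI loop. This raises the question of which poles feedback can actually produce.

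The existing theory of time-varying pole placement does not answer it. Canonical forms [10] need derivatives of the coefficients and a pointwise rank condition. Assignment theorems based on Gramians [11]–[13] use the coefficients on a whole time window to construct the gain inside that window. An adaptive observer cannot do so, since its coefficients depend on outputs that have not yet been measured. Luenberger's differential Sylvester equation can be integrated causally, but the invertibility of its solution must then be secured separately [14], [15].

In this note, the input matrix of the Sylvester equation is generated by feedback from its solution. Under uniform complete observability, this keeps the solution uniformly invertible for every sufficiently fast LTI filter (Proposition 1). In the reduced-order observer of [9], it allows any Hurwitz filter in the extension (Proposition 2). An extension with a memoryless continuous input map, by contrast, works for all persistently exciting regressors only with Kreisselmeier's scalar filter (Proposition 3). The main result, Proposition 4, iterates the design. For constant and ordered triangular plants, it determines all spectra that can be assigned causally for every uniformly observable output matrix. Proposition 5 determines, under a non-resonance condition, when the change of co-ordinates can be causal too.

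The inverse transpose in our feedback comes from square-root filtering [16], and placing poles block by block follows the Schur method [17]. That lack of foresight can defeat a controller is known from examples [18].

*Notation*: $|\cdot|$ and $\|\cdot\|$ are the Euclidean and induced norms, $\sigma_1\ge\sigma_2\ge\dots$ are singular values, and $e_1$ is the first basis vector. The letter $k$ denotes positive constants that may change from line to line. A *Lyapunov transformation* is an absolutely continuous matrix function $T$ with $T$, $T^{-1}$ and $\dot T$ bounded.

## II. PROBLEM STATEMENT

As in [9], consider

$$\dot x=\mathcal A(u,y)x+\Omega(u,y)\theta+b(u,y),\tag{1}$$
$$y=\mathcal C(u)x+\Psi(u)\theta,\tag{2}$$

with state $x\in\mathbb R^n$, unknown constant $\theta\in\mathbb R^p$, measured input $u$ and output $y\in\mathbb R^q$. The cases $n=0$ and $p=0$ are allowed. Put $N=n+p$ and $\chi=\mathrm{col}(x,\theta)$. Along a trajectory defined on $[0,\infty)$,

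$$\dot\chi=A(t)\chi+\beta(t),\quad y=C(t)\chi,\qquad A=\begin{bmatrix}\mathcal A&\Omega\\0&0\end{bmatrix},\quad C=\begin{bmatrix}\mathcal C&\Psi\end{bmatrix},\tag{3}$$

where $\beta=\mathrm{col}(b,0)$ is locally integrable. The transition matrix of $A$ is denoted by $X(t,s)$.

*Assumption 1* The signals $A$ and $C$ are bounded and measurable, and there are $\tau,\alpha>0$ such that

$$\int_t^{t+\tau}X^\top(s,t)C^\top(s)C(s)X(s,t)\,ds\ge\alpha I\qquad\text{for all }t\ge0.\tag{4}$$

The designer need not know $\tau$ or $\alpha$. For $A=0$, condition (4) is persistency of excitation (PE). We study the observers

$$\dot{\hat\chi}=A\hat\chi+\beta+K(t)(y-C\hat\chi).\tag{5}$$

The error $\bar\chi=\chi-\hat\chi$ obeys $\dot{\bar\chi}=(A-KC)\bar\chi$, with transition matrix $X_K$. A *causal design* is any rule that associates a locally integrable gain $K$ with each admissible pair $(A,C)$, so that $K$ on $[0,t]$ depends only on $(A,C)$ on $[0,t]$. We distinguish three goals, in increasing order of strength. In each, $K$ must be bounded.

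- The design *assigns* $\lambda_1\ge\dots\ge\lambda_N$ if
$$\lim_{t\to\infty}t^{-1}\ln\sigma_i(X_K(t,0))=\lambda_i,\qquad i=1,\dots,N.\tag{6}$$
- It *realizes* a constant real matrix $F$ if, for some Lyapunov transformation $T$, the error $\epsilon=T\bar\chi$ obeys $\dot\epsilon=F\epsilon$. With $G=TK$, this means
$$\dot T=FT-TA+GC.\tag{7}$$
The design then assigns the real parts of the eigenvalues of $F$.
- It realizes $F$ *in Luenberger form* if $T$ is causal as well. Then (5) can be implemented as
$$\dot\zeta=F\zeta+Gy+T\beta,\qquad\hat\chi=T^{-1}\zeta.\tag{8}$$

The problem is to decide when these goals can be met. The answer involves the lower Bohl exponent

$$\ell(A):=\sup\{\mu:\ \|X(s,t)\|\le ke^{-\mu(t-s)}\text{ for some }k\text{ and all }t\ge s\ge0\}.$$

It is invariant under Lyapunov transformations and is at least $-\sup_t\|A(t)\|$. For constant $A$, it is the least real part of an eigenvalue. We use two standard facts.

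**(F1)** Assumption 1 is preserved when $A$ is replaced by $A-KC$ with $K$ bounded [19, Lemma 2.5.2]. Directly from (4), it is also preserved by Lyapunov transformations and by restriction to an invariant co-ordinate subspace.

**(F2)** If $A$ is bounded and block triangular, then $\ell(A)$ is the least value of $\ell$ over its diagonal blocks. If $A$ is bounded and triangular with constant diagonal, then $\|X(t,s)\|\le ke^{a(t-s)}$ for $t\ge s$, for every $a$ exceeding all diagonal entries. Both claims follow from variation of constants. Applying the second to exterior powers shows that the limits of $t^{-1}\ln\sigma_i(X(t,0))$ are the diagonal entries in decreasing order.

## III. DESIGN PROCEDURE

Equations (7)–(8) extend the regression $y=C\chi$ to the square regression $\zeta=T\chi-\epsilon$. We choose $G$ by feedback from the extension $T$.

*Proposition 1* Consider (1)–(2) under Assumption 1. Let the real parts of the eigenvalues of $F$ be less than some $\mu<\ell(A)$, and choose $Q=Q^\top>0$ with $F^\top Q+QF\le2\mu Q$. Close the loop in (7) by

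$$G=Q^{-1}T^{-\top}C^\top,\qquad\det T(0)\ne0.\tag{9}$$

Then $T$ exists for all $t\ge0$ and is a Lyapunov transformation. Hence (7)–(9) realize $F$ in Luenberger form, and

$$\bar\chi(t)=T^{-1}(t)e^{F(t-s)}T(s)\bar\chi(s).\tag{10}$$

If $(\mathcal A,\mathcal C)$ is a constant observable pair, every Hurwitz $F$ can be realized in Luenberger form.

*Proof 1* On the maximal interval where $T$ exists and is invertible, put $S=T^\top QT$. Since $T^\top QG=C^\top$,

$$\dot S+A^\top S+SA=T^\top(F^\top Q+QF)T+2C^\top C.\tag{11}$$

Choose $\mu_0$ with $F^\top Q+QF\ge2\mu_0Q$. The first term on the right of (11) lies between $2\mu_0S$ and $2\mu S$. Differentiate $e^{2a(t-s)}X^\top(s,t)S(s)X(s,t)$ with respect to $s$, for $a=\mu_0$ and $a=\mu$, and integrate over $[0,t]$. This gives $S_{\mu_0}(t)\le S(t)\le S_\mu(t)$, where

$$S_a(t)=e^{2at}X^\top(0,t)S(0)X(0,t)+2\int_0^te^{2a(t-s)}X^\top(s,t)C^\top(s)C(s)X(s,t)\,ds.\tag{12}$$

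The function $S_\mu$ is bounded because $\mu<\ell(A)$. The first term of $S_{\mu_0}$ is uniformly positive definite on each bounded interval. Therefore $T$ exists, is invertible and is bounded on $[0,\infty)$. This much does not use (4).

For $t\ge\tau$, retain only the integral over $[t-\tau,t]$ in (12). By (4),

$$S(t)\ge2\alpha\,e^{-2\tau(|\mu_0|+\sup\|A\|)}I.$$

Thus $T^{-1}$, $G$, $\dot T$ and $K=T^{-1}G$ are bounded. By (3), (7) and (8), $\epsilon=T\chi-\zeta$ obeys $\dot\epsilon=F\epsilon$, which is (10).

For the last claim, choose a constant $\Gamma_0$ that makes $\mathcal A-\Gamma_0\mathcal C$ nilpotent, and put $K_0=\mathrm{col}(\Gamma_0,0)$. By (F1) and (F2), the pair $(A-K_0C,C)$ satisfies Assumption 1 and $\ell(A-K_0C)=0$. Apply the first part to this pair, with $\beta+K_0y$ in place of $\beta$. □

*Remark 1* The observer uses no derivative of $u$ or $y$, no transition matrix and no reset. After a jump of $x$ or $\theta$, the error resumes the evolution (10). When $F$ is a multiple of $I$, (11) is the Lyapunov equation of the Kalman-like observer [3], up to scaling. For general $F$, it is no longer a closed equation for $S$, and the two-sided comparison replaces it.

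The extension in Proposition 1 has $N^2$ entries. The reduced-order structure of [5], [9] is available under their stability hypothesis.

*Assumption 2* A bounded gain $\Gamma(u,y)$ is known for which $\Lambda=\mathcal A-\Gamma\mathcal C$ is uniformly exponentially stable.

As in [9], let

$$\dot{\hat z}=\Lambda\hat z+\Gamma y+b,\qquad\dot\Upsilon=\Lambda\Upsilon+\Omega-\Gamma\Psi,\qquad\Xi=\mathcal C\Upsilon+\Psi.\tag{13}$$

Then $\bar z=x-\Upsilon\theta-\hat z$ obeys $\dot{\bar z}=\Lambda\bar z$, and $y-\mathcal C\hat z=\Xi\theta+\mathcal C\bar z$.

*Proposition 2* Let $A$ and $C$ be bounded and let Assumption 2 hold. Take any Hurwitz $F\in\mathbb R^{p\times p}$, any $Q>0$ with $F^\top Q+QF<0$, and $\gamma>0$. Together with (13), consider

$$\dot T=FT+G\Xi,\qquad\dot{\mathcal Y}=F\mathcal Y+G(y-\mathcal C\hat z),\qquad G=Q^{-1}T^{-\top}\Xi^\top,\tag{14}$$
$$\dot{\hat\theta}=\gamma\,\delta\,\mathrm{adj}[T](\mathcal Y-T\hat\theta),\qquad\delta=\det T,\qquad\delta(0)\ne0.\tag{15}$$

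Without any excitation, $T$ is bounded and invertible, and $\epsilon=\mathcal Y-T\theta$ tends to zero exponentially. If $\delta\notin\mathcal L_2$, then $\hat\theta\to\theta$ and $\hat z+\Upsilon\hat\theta-x\to0$. If $\Xi$ is PE, then $T^{-1}$ and $G$ are bounded and the convergence is exponential.

*Proof 2* Assumption 2 makes $\Upsilon$ and $\Xi$ bounded. The claims on $T$ and $G$ follow from Proof 1 for the pair $(0,\Xi)$. Next,

$$\frac d{dt}\ln|\delta|=\mathrm{tr}\,F+\mathrm{tr}(G^\top QG).$$

Since $\delta$ is bounded, $\int_0^t\|G\|^2ds\le k(1+t)$, and so $\int_0^t\|G\|\,ds\le k(1+t)$. From $\dot\epsilon=F\epsilon+G\mathcal C\bar z$ we obtain $|\epsilon(t)|\le k(1+t)e^{-at}$, where $a>0$ is a decay rate common to $F$ and $\Lambda$. Finally, $\bar\theta=\theta-\hat\theta$ obeys

$$\dot{\bar\theta}=-\gamma\delta^2\bar\theta-\gamma\delta\,\mathrm{adj}[T]\epsilon .$$

The last term is integrable. If $\delta\notin\mathcal L_2$, variation of constants and dominated convergence give $\bar\theta\to0$. Under PE, $\delta^2$ is bounded away from zero and the decay is exponential. The state error is $\bar z+\Upsilon\bar\theta$. □

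*Remark 2* If $Q=I$ and $F+F^\top=-\kappa I$, then $\Phi=T^\top T/2$ obeys Kreisselmeier's equation $\dot\Phi=-\kappa\Phi+\Xi^\top\Xi$. In that case $\delta\notin\mathcal L_2$ is exactly the convergence condition of [9].

Kreisselmeier's extension turns every PE regressor into a uniformly invertible one [20]. The next result shows that no other filter $F$ does so if the feedback in (14) is replaced by a memoryless input map.

*Proposition 3* Let $p\ge2$, let $F\in\mathbb R^{p\times p}$ be Hurwitz, and let $g:\mathbb R^{1\times p}\to\mathbb R^p$ be continuous. Suppose that, for every bounded PE row $\Xi$, the solutions of $\dot T=FT+g(\Xi)\Xi$ satisfy $\liminf_{t\to\infty}\sigma_p(T(t))>0$. Then $F=-\kappa I$ for some $\kappa>0$.

*Proof 3* For rows $c_j$ and numbers $s_j>0$, put $M=\sum_{j=1}^pe^{Fs_j}g(c_j)c_j$. Then

$$\det M=\det\big[e^{Fs_1}g(c_1),\dots,e^{Fs_p}g(c_p)\big]\cdot\det\mathrm{col}(c_1,\dots,c_p).\tag{16}$$

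Suppose that (16) takes both signs. By continuity, it does so at two configurations, each with distinct $s_j$. Pulses $\Xi=c_j$ on $[t-s_j,t-s_j+h]$ contribute $h(M+O(h))$ to $T(t)$. Alternate the two configurations periodically, with $h$ small and long intervals of $\Xi=0$ between them. The regressor is PE and $\det T$ changes sign infinitely often, a contradiction. So (16) does not take both signs.

Let $c_1,c',c_3,\dots,c_p$ be a basis and put $c_2=c_1+hc'$. The second factor in (16) changes sign at $h=0$, so the first vanishes there. By continuity, the first factor vanishes whenever $c_1=c_2$.

The vectors $e^{Fs}g(c)$ span $\mathbb R^p$, since their span contains the columns of $T(t)-e^{Ft}T(0)$. If $e^{Fs_1}g(c)$ and $e^{Fs_2}g(c)$ were independent, we could complete them to a basis with such vectors, contradicting the previous paragraph. Hence every non-zero $g(c)$ is an eigenvector of $F$.

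Near a point where $g\ne0$, its eigenvalue is constant by continuity. Choose a PE regressor with values in that neighbourhood. All columns of $T(t)-e^{Ft}T(0)$ then lie in one eigenspace, which must therefore be $\mathbb R^p$. □

## IV. REDESIGN PROCEDURE

For a general output matrix, Proposition 1 places all poles to the left of the leftmost mode of the plant. We now apply it block by block and obtain every attainable spectrum for the following plants.

*Assumption 3* The matrix $A(t)$ is bounded and upper triangular. Its diagonal, read from top to bottom, consists of known constants $a_N\le\dots\le a_1$.

The entries above the diagonal are arbitrary signals, measured online. The assumption may hold after a known Lyapunov transformation. This covers every constant $A$, with $a_i$ the real parts of its eigenvalues. Indeed, the real Jordan form gives $A=A_r+J$ with commuting terms, where $A_r$ has real spectrum and $e^{\pm Jt}$ is bounded. The transformation $e^{-Jt}$ removes $J$, and an ordered Schur form of $A_r$ finishes the reduction. Applied to $x$ alone, the same argument covers (1) with arbitrary bounded $\Omega(u,y)$ and constant $\mathcal A$ having no eigenvalue in the open right half-plane.

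*Proposition 4* Let $\lambda_1\ge\dots\ge\lambda_N$ and $q\ge1$, and consider the condition

$$\lambda_{i+1}\le a_i,\qquad i=1,\dots,N-1.\tag{17}$$

(i) If (17) holds, one causal design assigns $\lambda_1,\dots,\lambda_N$ on every pair satisfying Assumptions 1 and 3. If all the inequalities are strict, every real $F$ whose eigenvalues have these real parts is realized on all such pairs by one causal design. In both cases the gain is generated by a finite-dimensional filter driven by $A(t)$ and $C(t)$, without derivatives or resets.

(ii) If (17) fails, then for every $A$ satisfying Assumption 3 and every causal design, there is a $C$ satisfying Assumption 1 for which (6) fails. This remains true if unbounded gains are allowed.

Part (ii) rests on the following lemma. Its idea is that a measurement can change a row of $X_K^{-1}$ only along the measured direction, and this direction can be chosen after the row is known.

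*Lemma 1* Let $A$ be bounded, $2\le m\le N$ and $E=\mathrm{col}(I_m,0)$. Suppose that the range of $E$ is invariant under $A$, and that $\|X(t,s)E\|\le ke^{a(t-s)}$ for $t\ge s$. Let a causal rule associate with each $C$ satisfying Assumption 1 a real solution $R$, having at most $m-1$ rows, of

$$\dot R=-RA+GC,\tag{18}$$

with $G$ locally integrable. Let $a'>a$ and $t_0\ge0$. Then any bounded $C$ on $[0,t_0]$ has a continuation satisfying Assumption 1 such that, for some $L>0$ and $t_j=t_0+jL$,

$$|\eta R(t_j)E|\ge e^{-a'(t_j-t_0)}|\eta R(t_0)E|\qquad\text{for all rows }\eta\text{ and all }j\ge0.\tag{19}$$

*Proof of Lemma 1* Choose $L\ge1$ with $\sqrt2\,ke^{aL}\le e^{a'L}$, and a non-zero smooth function $\varphi$ supported in $(0,1)$. On $(t_j,t_{j+1}]$, put

$$C(t)=\varphi(t-t_j)\,e_1c_jX(t_j,t),\tag{20}$$

with unit rows $c_j$ defined as follows. Let $\nu_j\in\mathbb R^m$ be a unit vector, to be specified below. Let $w_j\in\mathbb R^N$ be a unit vector annihilated by the rows $c_lX(t_l,t_j)$ with $\max(0,j-N+1)\le l<j$. Choose its sign so that $w_j^\top E\nu_j\ge0$, and let $c_j^\top$ be the normalization of $E\nu_j+w_j$. Then

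$$c_jE\nu_j=c_jw_j\ge1/\sqrt2.\tag{21}$$

We first check Assumption 1 for arbitrary $\nu_j$. Fix $j$. For $l=j,\dots,j+N-1$, stack the rows $c_lX(t_l,t_j)$ into a matrix $P_j$, and collect the columns $X(t_j,t_l)w_l$ into a matrix $W_j$. Both are bounded uniformly in $j$. The product $P_jW_j$ is triangular, with diagonal entries at least $1/\sqrt2$. Hence $P_j^{-1}$ is uniformly bounded. The Gramian of these $N$ pulses, referred to time $t_j$, is $(\int\varphi^2)P_j^\top P_j$. Every interval of length $t_0+(N+1)L$ contains $N$ consecutive pulses, so (4) holds.

In particular, each finite stage of the construction is the beginning of an admissible signal. By causality, $R(t_j)$ is therefore determined before $c_j$ is chosen. Put $H_j=R(t_j)E$. Since $H_j$ has fewer rows than columns, we can choose $\nu_j\in\ker H_j$.

By (18) and (20), the derivative of $R(t)X(t,t_j)$ is $\varphi(t-t_j)Ge_1c_j$. Writing $X(t_{j+1},t_j)E=EX_j$, we obtain

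$$H_{j+1}X_j=H_j+g_jc_jE$$

for some column $g_j$. The row $\eta H_j$ is orthogonal to $\nu_j$, and $|c_jE|\le1$. Its distance from the line spanned by $c_jE$ is therefore at least $|c_jE\nu_j|\,|\eta H_j|$. Whatever $g_j$ is,

$$ke^{aL}|\eta H_{j+1}|\ge|\eta H_{j+1}X_j|\ge|c_jE\nu_j|\,|\eta H_j|.\tag{22}$$

Now (21) and the choice of $L$ give (19). □

*Proof 4* **Part (i).** We use induction on $N$, allowing the top diagonal entry of $A$ to be any bounded signal. For the assignment claim, we show that a Lyapunov transformation makes $A-KC$ lower triangular with diagonal $\lambda_N,\dots,\lambda_1$, which suffices by (F2). Fix $a_0>\max(a_1,\lambda_1)$. The steps below modify the error equation by bounded injections and causal Lyapunov transformations, so Assumption 1 persists by (F1).

*Step 1: moving the top entry to the right.* Let $d(t)$ be the top diagonal entry and $c(t)=C(t)e_1$. The first axis is invariant, so $\int_t^{t+\tau}|c|^2ds$ is bounded away from zero. Consequently, the solution of

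$$\dot r=-(1+|a_0-d|)r+|c|^2,\qquad r(0)=1,$$

is bounded above and away from zero. The gain $-e_1c^\top/r$ changes only the first row of $A$. The new top entry is

$$d+|c|^2/r=d+1+|a_0-d|+\dot r/r\ge a_0+\dot r/r,$$

and its lower Bohl exponent is at least $a_0$. Call the new matrix $A$ again. By (F2), $\ell(A)\ge a_{N-1}$.

*Step 2: splitting off a block when $\lambda_N<a_{N-1}$.* For the realization claim, use a constant similarity to write $F=\mathrm{diag}(F_*,F')$, where $F_*\in\mathbb R^{m\times m}$ contains exactly the eigenvalues with real part $\lambda_N$. For the assignment claim, take $m=1$ and $F_*=\lambda_N$. If $m=N$, Proposition 1 finishes the proof. This includes the base case $N=1$.

If $m<N$, partition

$$A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad C=\begin{bmatrix}C_1&C_2\end{bmatrix},$$

where $A_{11}$ has size $m+1$ and $A_{22}$ may be empty. Apply Proposition 1 to $(A_{11},C_1)$ with the target $\tilde F=\mathrm{diag}(F_*,\lambda_N)$, obtaining $T$ and $G$. Inject the gain $\mathrm{col}(T^{-1}G,0)$ and introduce the filter

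$$\dot\Upsilon=\tilde F\Upsilon-\Upsilon A_{22}+TA_{12}-GC_2,\qquad\Upsilon(0)=0.\tag{23}$$

It is bounded by variation of constants, since $\ell(A_{22})>\lambda_N$. This is the filtered transformation of [4], [5], with the remaining modes in the role of parameters. Direct differentiation gives

$$\frac d{dt}(T\bar\chi_1-\Upsilon\bar\chi_2)=\tilde F(T\bar\chi_1-\Upsilon\bar\chi_2).$$

Let $z$ consist of the first $m$ entries of $T\bar\chi_1-\Upsilon\bar\chi_2$, and let $\xi$ consist of its last entry followed by $\bar\chi_2$. Then $\dot z=F_*z$ and $\dot\xi=A'\xi$, where $A'=\mathrm{diag}(\lambda_N,A_{22})$. Below its top entry, the diagonal of $A'$ is $a_{N-m-1},\dots,a_1$. The step has thus left a spare mode at the top, which Step 1 can move to the right again.

*Step 3: splitting off a mode when $\lambda_N=a_{N-1}$.* This case occurs only in the assignment claim. Take $m=1$ and $F_*=\lambda_N$. Let $j\ge2$ be the last row whose diagonal entry is $a_{N-1}$. The trailing block $A_{>j}$ has strictly larger diagonal entries, so the solution of

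$$\dot\Upsilon=\lambda_N\Upsilon-\Upsilon A_{>j}+A_{j,>j},\qquad\Upsilon(0)=0,$$

is bounded. Here $A_{j,>j}$ is the part of row $j$ to the right of the diagonal. The variable $z=\bar\chi_j-\Upsilon\bar\chi_{>j}$ obeys $\dot z=F_*z$. Let $\xi$ be $\bar\chi$ with its $j$th entry deleted. Substituting $\bar\chi_j=z+\Upsilon\bar\chi_{>j}$ gives $\dot\xi=A'\xi+B_0z$, with $B_0$ bounded and $A'$ bounded and upper triangular. Below its top entry, the diagonal of $A'$ is $a_{N-2},\dots,a_1$.

*Step 4: closing the induction.* In either case, write the output error as $C_*z+C'\xi$. The subspace $z=0$ is invariant, so $(A',C')$ satisfies Assumption 1. This pair is computed causally, and the induction hypothesis applies to it with $\lambda_1,\dots,\lambda_{N-m}$. Inject the resulting gain $K'$ into the $\xi$-equation only. Then

$$\dot z=F_*z,\qquad\dot\xi=B(t)z+(A'-K'C')\xi,\tag{24}$$

with $B$ bounded. The induction hypothesis now gives the triangular form required for the assignment claim.

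For the realization claim, a Lyapunov transformation of $\xi$ replaces $A'-K'C'$ by $F'$ and keeps $B$ bounded. All eigenvalues of $F'$ have real part greater than $\lambda_N$. Hence

$$Z(t)=-\int_t^\infty e^{F'(t-s)}B(s)e^{F_*(s-t)}\,ds$$

is bounded and solves $\dot Z=F'Z-ZF_*+B$. In the co-ordinates $(z,\xi-Zz)$, system (24) has the matrix $\mathrm{diag}(F_*,F')$. Although $Z$ depends on the future, it appears only in the analysis and not in the gain.

**Part (ii).** Suppose that $\lambda_{i+1}>a_i$, and choose $a_i<a<a'<\lambda_{i+1}$. Put $m=N-i+1\ge2$. The leading $m\times m$ block of $A$ has diagonal $a_N,\dots,a_i$, so (F2) gives the growth bound in Lemma 1. The matrix

$$R(t)=\begin{bmatrix}I_{m-1}&0\end{bmatrix}X_K(0,t)$$

is causal and obeys (18) with $G=RK$. Lemma 1 with $t_0=0$ gives an admissible $C$ for which $|\eta R(t_j)|\ge e^{-a't_j}|\eta|$ for every $\eta$. By the minimax characterization of singular values, $X_K(t_j,0)^{-1}$ has at least $m-1=N-i$ singular values not less than $e^{-a't_j}$. Therefore

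$$\sigma_{i+1}(X_K(t_j,0))\le e^{a't_j}\qquad\text{for all }j,$$

which contradicts (6). □

*Remark 3* Condition (17) says that the old and new poles can be matched so that at most one moves to the right. For example, take $(a_1,a_2,a_3)=(0,-10,-20)$. The spectra $(-50,-50,-50)$, $(-1,-11,-21)$ and $(-1,-2,-10)$ can be assigned for every uniformly observable output matrix. The spectrum $(-5,-5,-5)$ cannot, whatever gain is used.

*Remark 4* The obstruction does not depend on signals tailored to the design. Draw the rows $c_j$ in (20) independently and uniformly from the unit sphere. Each finite stage still has an admissible continuation, so a causal design responds to this signal. For a measurable design, the factors $|c_jE\nu_j|$ in (22) are independent and identically distributed, with integrable logarithm. Given $a'>a_i$, the law of large numbers then yields $\limsup_jt_j^{-1}\ln\sigma_{i+1}(X_K(t_j,0))\le a'$ almost surely, for all sufficiently large $L$.

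The dependence of $Z$ on the future cannot in general be removed.

*Proposition 5* Let $N\ge2$ and let $A$ satisfy Assumption 3. Let $\lambda_1$ be the largest real part of an eigenvalue of $F$, and suppose that $\lambda_1\notin\{a_1,\dots,a_{N-1}\}$. A causal design realizing $F$ in Luenberger form for every $C$ satisfying Assumption 1 exists if and only if $\lambda_1<a_{N-1}$.

*Proof 5* If $\lambda_1<a_{N-1}$, apply Step 1 of Proof 4 and then Proposition 1.

Conversely, suppose that such a design exists and $\lambda_1>a_{N-1}$. Let $i$ be the least index with $a_i<\lambda_1$, and define $E$ with $m=N-i+1\ge2$. Take a non-zero complex row $w$ with $wF=(\lambda_1+\mathrm i\omega)w$. By (7), the row $\rho=e^{-(\lambda_1+\mathrm i\omega)t}wT$ is causal and obeys $\dot\rho=-\rho A+gC$ for some locally integrable $g$. On every admissible signal, $e^{\lambda_1t}|\rho(t)|$ is bounded above and away from zero.

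Apply Lemma 1 separately to the real and imaginary parts of $\rho$, with $a_i<a<a'<\lambda_1$. If $\rho(t_0)E\ne0$ for some signal and some $t_0$, then (19) contradicts the upper bound on a continuation of that signal. Hence $\rho E\equiv0$ on every admissible signal. Differentiating, and using the invariance of the range of $E$, gives $gCE=0$ almost everywhere.

Now take the signal (20) with $t_0=0$ and all $\nu_j=e_1$. It has only one non-zero row, and $CE\ne0$ whenever $C\ne0$. Thus $gC=0$ and $\rho(t)=\rho(0)X(0,t)$. If $i=1$, then $E=I$ and $\rho=0$. If $i>1$, then $\rho$ evolves under the trailing block of $A$, whose lower Bohl exponent is $a_{i-1}>\lambda_1$. In both cases $e^{\lambda_1t}|\rho(t)|\to0$, contradicting the lower bound. □

*Remark 5* Part of Proposition 4 holds for every bounded $A$. Integrate $\dot U=UW$ from $U(0)=I$, where $W$ is the skew-symmetric matrix with the same strictly lower triangular part as $U^\top AU$. This is the continuous QR method, used for observers in [21]. The causal orthogonal transformation $U^\top$ makes $A$ upper triangular, and by (F2) each diagonal entry has lower Bohl exponent at least $\ell(A)$. Steps 1, 2 and 4 use only such lower bounds. Given a known $a\le\ell(A)$, every $F$ with $\lambda_2<a$ can therefore be realized under Assumption 1 alone. Conversely, the proof of part (ii) with $m=N$ shows that a spectrum assignable for every admissible $C$ has $\lambda_2\le a$ whenever $\|X(t,s)\|\le ke^{a(t-s)}$ for $t\ge s$.

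## V. CONCLUSION

Feedback from the extension gives a uniformly observable state-affine system any sufficiently fast LTI error dynamics, without derivatives, a transition matrix or resets. For constant and ordered triangular plants, the spectra that can be assigned causally for every uniformly observable output matrix are exactly those satisfying $\lambda_{i+1}\le a_i$. A plant whose output matrix is confined to a smaller family may admit more, as the last claim of Proposition 1 shows. The exact assignable set remains open for general restricted families, and for arbitrary time-varying state matrices beyond the bounds of Remark 5.

## REFERENCES

[1] D. G. Luenberger, "Observing the state of a linear system," *IEEE Trans. Military Electronics*, vol. 8, no. 2, pp. 74–80, 1964.

[2] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Automatic Control*, vol. 22, no. 1, pp. 2–8, 1977.

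[3] H. Hammouri and J. de León Morales, "Observer synthesis for state-affine systems," in *Proc. 29th IEEE Conf. Decision and Control*, 1990, pp. 784–785.

[4] R. Marino and P. Tomei, "Global adaptive observers for nonlinear systems via filtered transformations," *IEEE Trans. Automatic Control*, vol. 37, no. 8, pp. 1239–1245, 1992.

[5] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Automatic Control*, vol. 47, no. 3, pp. 525–529, 2002.

[6] S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Automatic Control*, vol. 62, no. 7, pp. 3546–3550, 2017.

[7] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, "Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors," *Automatica*, vol. 129, 109635, 2021.

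[8] B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin, "Two new algebraic observers for non-uniformly observable state-affine systems," arXiv:2612.43248.

[9] M. Tavan, "Dynamic regressor extension and mixing-based redesign of adaptive observer for affine systems," arXiv:2501.15471, 2025.

[10] W. A. Wolovich, "On the stabilization of controllable systems," *IEEE Trans. Automatic Control*, vol. 13, no. 5, pp. 569–572, 1968.

[11] E. K. Makarov and S. N. Popova, *Controllability of Asymptotic Invariants of Time-Dependent Linear Systems*. Minsk: Belaruskaya Navuka, 2012 (in Russian).

[12] A. A. Kozlov, "The criterion of uniform global attainability of linear systems," *Izv. Inst. Mat. Inform. Udmurt. Gos. Univ.*, vol. 52, pp. 47–58, 2018.

[13] L. V. Cuong and T. S. Doan, "Assignability of dichotomy spectrum for discrete time-varying linear control systems," arXiv:1908.04763, 2019.

[14] P. Bernard and V. Andrieu, "Luenberger observers for nonautonomous nonlinear systems," *IEEE Trans. Automatic Control*, vol. 64, no. 1, pp. 270–281, 2019.

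[15] P. Riedinger and J. Daafouz, "Harmonic pole placement," arXiv:2203.09140, 2022.

[16] A. Andrews, "A square root formulation of the Kalman covariance equations," *AIAA Journal*, vol. 6, no. 6, pp. 1165–1166, 1968.

[17] A. Varga, "A Schur method for pole assignment," *IEEE Trans. Automatic Control*, vol. 26, no. 2, pp. 517–519, 1981.

[18] G. Qu, Y. Shi, S. Lale, A. Anandkumar and A. Wierman, "Stable online control of linear time-varying systems," in *Proc. Learning for Dynamics and Control*, 2021.

[19] S. Sastry and M. Bodson, *Adaptive Control: Stability, Convergence, and Robustness*. Prentice Hall, 1989.

[20] S. Aranovskiy, R. Ushirobira, M. Korotina and A. Vedyakov, "On preserving-excitation properties of Kreisselmeier's regressor extension scheme," *IEEE Trans. Automatic Control*, vol. 68, no. 2, pp. 1296–1302, 2023.

[21] M. Tranninger, R. Seeber, M. Steinberger, M. Horn and C. Pötzsche, "Detectability conditions and state estimation for linear time-varying and nonlinear systems," arXiv:2106.13461, 2021.
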